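# Designs on which every Markovian coupling of a rapidly mixing Gibbs sampler for Half-t regression needs exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of coupling-based convergence diagnostics for the blocked Gibbs sampler in linear regression with Half-$t(\nu)$ priors, which include the Horseshoe. Biswas, Bhattacharya, Jacob and Johndrow proved tail bounds for meeting times whose rates deteriorate exponentially with the dimension. We show that in general neither a better analysis nor a better Markovian coupling can remove this deterioration. We assume exact conditional updates, initialization from the prior, and a global prior whose density is bounded above and away from zero on a compact interval and vanishes elsewhere. For every $\nu\ge1$, every response and all large $k=\min(n,p)$, we construct an $n\times p$ design whose columns have bounded norm and are orthogonal to the response. On this design the sampler has a dimension-free spectral gap and mixes in $O(k\log p)$ iterations. Yet with high probability every Markovian, and indeed every co-adapted, coupling needs $e^{ck}$ iterations to meet. The exponent has the right order when $n$ is proportional to $p$.

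## 1 Introduction

### 1.1 Couplings as stopping rules

Meeting times of lagged Markov chains yield unbiased estimators and computable bounds on the distance to stationarity (Glynn and Rhee, 2014; Jacob et al., 2020; Biswas et al., 2019). The bounds are informative only if the chains meet early. When they do not, the fault may lie with the sampler or with the coupling.

The usual remedy is to design a better coupling. This has succeeded for random walk Metropolis (Papp and Sherlock, 2022) and for Gaussian blocked Gibbs samplers (Ceriani et al., 2024). Papp and Power (2026) show that unbiased estimation can be as efficient as ordinary Markov chain Monte Carlo once a contractive coupling is available. We ask whether a good coupling must exist when a Gibbs sampler for shrinkage regression mixes rapidly.

### 1.2 Coupled chains for regression with Half-$t(\nu)$ priors

Let $X\in\mathbb R^{n\times p}$ have columns $X_j$, and consider the model
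$$y\sim\mathcal N(X\beta,\sigma^2I_n),\quad \beta_j\sim\mathcal N\Big(0,\frac{\sigma^2}{\xi\eta_j}\Big),\quad \eta_j^{-1/2}\sim t_+(\nu),\quad \xi\sim\pi_\xi,\quad \sigma^2\sim\mathrm{InvGamma}\Big(\frac{a_0}2,\frac{b_0}2\Big),$$
with $\nu\ge1$ and $a_0,b_0>0$. The Horseshoe is the case $\nu=1$. Throughout we assume:

**(G)** The density $\pi_\xi$ is supported on an interval $[\xi_-,\xi_+]\subset(0,\infty)$, where it is bounded above and away from zero.

A truncated half-Cauchy prior on $\xi^{-1/2}$ satisfies (G).

Biswas et al. (2022), henceforth BBJJ, introduced one-scale, two-scale and switch-to-CRN couplings of a Gibbs sampler for this model, where CRN stands for common random numbers. For exact updates and compactly supported $\pi_\xi$, they proved that the first and third have exponentially-tailed meeting times (their Propositions 2.2 and 3.4). The rates in those proofs approach one exponentially fast in $p$, although the latter two couplings do well in experiments. BBJJ proposed to close this gap through a contraction in a suitable metric. They also left open whether other couplings would do better, particularly for the Horseshoe.

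The closest negative result we know is due to Kumar and Ramesh (2001). They exhibited graphs on which the Jerrum–Sinclair chain for matchings mixes rapidly while every causal coupling takes exponential time. Burdzy and Kendall (2000) studied when Markovian couplings attain the spectral gap, and Bernard et al. (2010) related the failure of particular couplings to damage spreading. Qin and Hobert (2021) proved limitations of single-step drift and minorization, which leave contraction arguments untouched. None of these works treats shrinkage regression.

### 1.3 Our contribution

We first show that the sampler has a dimension-free spectral gap whenever $X^Ty=0$ and the columns have bounded norm (Section 2).

Our main result is that some designs in this class defeat every co-adapted coupling for an exponentially long time (Section 3). The coupling may treat all blocks jointly, use the whole past, and spend unlimited computation. On these designs, therefore, the rates of BBJJ cannot be made polynomial and no metric gives a useful one-step contraction. This holds for every $\nu\ge1$.

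As in Kumar and Ramesh (2001), we find a barrier that the two chains are unlikely to cross. Here the state space is continuous, and the barrier comes from the pole of the prior at zero together with a phase retrieval property of the design. All proofs are in the appendices.

## 2 The Gibbs sampler and its couplings

### 2.1 Rapid mixing for an orthogonal response

Write $s=(1+\nu)/2$, $\theta=\sqrt\xi\,\beta/\sigma$, $m_j=\theta_j^2/2$ and $M=I_n+\xi^{-1}X\,\mathrm{Diag}(\eta)^{-1}X^T$. From the state $Z=(\beta,\xi,\sigma^2)$, the sampler draws the $\eta_j$ independently from the densities proportional to
$$\eta_j^{s-1}(1+\nu\eta_j)^{-s}e^{-m_j\eta_j}.\tag{1}$$
It then draws $(\xi,\sigma^2,\beta)$ from the posterior given $\eta$. All draws are exact, as in the theory of BBJJ. We write $\mathcal P$ for the kernel of $(Z_t)$, $\pi$ for the posterior, and $\pi_t$ for the law of $Z_t$ when $Z_0$ follows the prior.

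If $X^Ty=0$, then $My=y$, and the second step gives
$$\pi(\xi\mid\eta)\propto\pi_\xi(\xi)|M|^{-1/2},\qquad \theta\mid\eta,\xi,\sigma^2\sim\mathcal N\big(0,(X^TX/\xi+\mathrm{Diag}(\eta))^{-1}\big).\tag{2}$$

**Proposition 2.1.** *Assume (G), $X^Ty=0$ and $\max_j\|X_j\|\le R$. There is $\gamma>0$, depending only on $\nu$, $\pi_\xi$ and $R$, such that $\mathcal P$ has spectral gap at least $\gamma$ and*
$$\mathrm{TV}(\pi_t,\pi)\le 2p\,e^{-\gamma t/k},\qquad k=\min(n,p).$$

### 2.2 Co-adapted couplings

Fix a lag $L\ge0$. Draw $Z_0$ from the prior, run the sampler to $Z_L$, and draw $\tilde Z_0$ independently from the prior. A continuation is *co-adapted* if there is a filtration $(\mathcal F_t)$ such that:

- $Z_0,\dots,Z_{L+t}$ and $\tilde Z_0,\dots,\tilde Z_t$ are $\mathcal F_t$-measurable;
- given $\mathcal F_t$, the states $Z_{L+t+1}$ and $\tilde Z_{t+1}$ have laws $\mathcal P(Z_{L+t},\cdot)$ and $\mathcal P(\tilde Z_t,\cdot)$.

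This class contains every Markovian coupling, including the exact-update versions of those of BBJJ. The meeting time is $\tau=\inf\{t\ge L:Z_t=\tilde Z_{t-L}\}$. For $L\ge1$, the diagnostic of Biswas et al. (2019) is
$$\mathrm{TV}(\pi_t,\pi)\le\mathbb E\max\{0,\lceil(\tau-L-t)/L\rceil\}.\tag{3}$$

## 3 A lower bound for all co-adapted couplings

### 3.1 Exponential meeting times

**Theorem 3.1.** *Fix $\nu\ge1$ and assume (G). There are $c,R,k_0>0$, depending only on $\nu$ and $\pi_\xi$, with the following property. For all $n,p$ with $k=\min(n,p)\ge k_0$ and all $y\in\mathbb R^n$, there is a design with $X^Ty=0$ and $\max_j\|X_j\|\le R$ on which every co-adapted coupling, with any lag, satisfies*
$$\mathbb P(\tau\le e^{ck})\le e^{-ck}.$$

The design uses a large integer $r$, a large constant $\rho$ and a small constant $\varepsilon$, none depending on $n$ or $p$. Let $N=rd$ be the largest multiple of $r$ not exceeding $k/2$. Let $U\in\mathbb R^{N\times d}$ have independent rows, uniform on the unit sphere, and put
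$$S=(1-\varepsilon^2)UU^T+\varepsilon^2I_N.\tag{4}$$
The first $N$ columns of $X$ are vectors orthogonal to $y$ with Gram matrix $\rho\,\xi_+S^{-1}$. Their norms are at most $R=\sqrt{\rho\xi_+}/\varepsilon$. The other columns are any vectors of norm at most $R$ that are orthogonal to $y$ and to the first $N$ columns. The construction succeeds with probability tending to one over $U$.

The exponent is of the right order when $n\asymp p$.

**Proposition 3.2.** *Under the assumptions of Proposition 2.1, some co-adapted coupling with $L=0$ satisfies $\mathbb P(\tau\le e^{Cp})\ge1/2$, where $C$ depends only on $\nu$, $\pi_\xi$ and $R$.*

### 3.2 Why the chains stay apart

For $j\le N$, put
$$x_j=\sqrt\rho\,\theta_j,\qquad \omega_j=\eta_j/\rho,\qquad \kappa_j=\frac{\omega_j}{1+\omega_j}.$$
Let $g(x_j)$ be the mean of $\kappa_j$ under (1). We measure the discrepancy between two states by
$$\mathcal D(x,\tilde x)=\Big(\frac1N\sum_{j\le N}\big(g(x_j)-g(\tilde x_j)\big)^2\Big)^{1/2}.$$

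The proof compares two estimates on a smoothed version of the signs of $x$.

First, a discrepancy $\mathcal D\ge\varepsilon$ perturbs the pairwise correlations of the signs at the next iteration. The perturbation is spread over the coordinates. Any coupling must therefore make about $\varepsilon N$ signs disagree, up to a logarithmic factor in $\varepsilon$.

Second, the vector $x$ lies close to the range of $U$, where magnitudes determine a vector up to a global sign. Two states with similar magnitudes can thus differ in sign essentially only near zero. There the pole of the prior makes $g$ extremely steep. As a result, $\mathcal D<\varepsilon$ allows only $\varepsilon^{1+c}N$ disagreements.

For small $\varepsilon$ these estimates are incompatible. So $\mathcal D$ can fall below $\varepsilon$ only if one of the chains undergoes a large deviation.

### 3.3 Consequences for diagnostics and contraction

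**Corollary 3.3.** *On the designs of Theorem 3.1, the following hold for large $k$, $A_*\ge1$ and $\lambda\in(0,1)$.*

1. *For every co-adapted coupling, the right side of (3) is at least $1-e^{-ck}$ whenever $t+L\le e^{ck}$.*
2. *If a co-adapted coupling satisfies $\mathbb P(\tau>t)\le A_*\lambda^t$ for all $t$, then $1-\lambda\le2e^{-ck}\log(4A_*)$.*
3. *Let $\bar d$ be a measurable function with $\mathrm{TV}(\mathcal P(z,\cdot),\mathcal P(\tilde z,\cdot))^2\le\bar d(z,\tilde z)$. If a co-adapted coupling with $L=0$ satisfies $\mathbb E\,\bar d(Z_t,\tilde Z_t)\le A_*\lambda^t$ for all $t$, the same bound on $1-\lambda$ holds.*

Part 3 applies to a constant multiple of the metric $\sum_j|\log m_j-\log\tilde m_j|$ in Proposition 3.3 of BBJJ, and to any replacement for it.

## 4 Discussion

The bound (3) remains valid, and our results do not conflict with the short meeting times that BBJJ observed. They show that long meeting times can be unavoidable even when the sampler is fast. Our designs are constructed for this purpose, and we have not optimized the constants. Three questions remain.

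1. *Other data and implementations.* We do not treat independent Gaussian designs, responses correlated with the columns, the untruncated global prior, or the slice and Metropolis steps used in practice.
2. *Couplings that look ahead.* A maximal coupling of entire trajectories meets on the scale of the mixing time (Thorisson, 2000). It is not known how far ahead a coupling must look on our designs.
3. *Priors without a pole.* Our argument uses the steepness of $g$ at zero. We do not know whether a similar separation holds for shrinkage priors with smooth bounded densities.

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bandeira, A., Cahill, J., Mixon, D. and Nelson, A. (2014). Saving phase: injectivity and stability for phase retrieval. *Appl. Comput. Harmon. Anal.* 37.

Bernard, E., Chanal, C. and Krauth, W. (2010). Damage spreading and coupling in Markov chains. arXiv:1010.1195.

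Biswas, N., Bhattacharya, A., Jacob, P. and Johndrow, J. (2022). Coupling-based convergence assessment of some Gibbs samplers for high-dimensional Bayesian regression with shrinkage priors. *J. R. Stat. Soc. B* 84. Numbering follows arXiv:2012.04798.

Biswas, N., Jacob, P. and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. *NeurIPS*.

Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Burdzy, K. and Kendall, W. (2000). Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.* 10.

Ceriani, P., Pandolfi, A. and Zanella, G. (2024). Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

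Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* 38.

Glynn, P. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.

Jacob, P., O'Leary, J. and Atchadé, Y. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.

Kumar, V. S. A. and Ramesh, H. (2001). Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms* 18.

Ledoux, M. (2001). Logarithmic Sobolev inequalities for unbounded spin systems revisited. *Séminaire de Probabilités* XXXV.

Liu, J., Wong, W. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.

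Papp, T. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.

Papp, T. and Sherlock, C. (2022). Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585.

Qin, Q. and Hobert, J. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Ann. Appl. Probab.* 31.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Thorisson, H. (2000). *Coupling, Stationarity, and Regeneration*. Springer.

Voroninski, V. and Xu, Z. (2016). A strong restricted isometry property, with an application to phaseless compressed sensing. *Appl. Comput. Harmon. Anal.* 40.

## Appendix A: Proof of Proposition 2.1

In the appendices, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. In this appendix, constants depend only on $\nu$, $\pi_\xi$ and $R$.

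Put $v_0=\log\xi$ and $v=(\log\eta_j)_{j\le p}$. Given $v_0$, the posterior density of $v$ is proportional to $e^{-V}$, where
$$V=\sum_j\varphi(v_j)+\tfrac12\log|M|,\qquad \varphi(w)=s\log(1+\nu e^w)-\nu w/2,\qquad 0<\varphi''\le s/4.$$
The expansion $|M|=\sum_J|X_J^TX_J|\exp(-\sum_{j\in J}(v_0+v_j))$ over subsets $J$ shows that $\log|M|$ is convex in $(v_0,v)$.

**A Poincaré inequality given $v_0$.** We adapt Helffer's method, as presented by Ledoux (2001). Given the other coordinates, $v_j$ has a log-concave density proportional to $e^{-\varphi(v_j)}(1+c_je^{-v_j})^{-1/2}$, with $0\le c_j\le R^2/\xi_-$. This density is at most $Ce^{-\varphi}$, and at least $c$ on $[0,1]$. So it has bounded variance, and $\mathbb E\varphi''\ge c$.

A log-concave law on the line has Poincaré constant at most twelve times its variance (Bobkov, 1999). Since $(\mathbb Ef)^2\,\mathbb E\varphi''\le2\mathbb E[\varphi''f^2]+(s/2)\mathrm{Var}f$, each conditional law satisfies
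$$\mathbb Ef^2\le C\,\mathbb E[f'^2+\varphi''f^2].$$
Apply this to $\partial_jf$, sum over $j$, and use $\nabla^2V\succeq\mathrm{Diag}(\varphi''(v_j))$. For smooth compactly supported $f$ we get
$$\mathbb E\|\nabla f\|^2\le C\,\mathbb E\big[\|\nabla^2f\|_F^2+\nabla f^T\nabla^2V\,\nabla f\big].$$
This inequality implies $\mathrm{Var}f\le C\,\mathbb E\|\nabla f\|^2$ (Bakry et al., 2014, Proposition 4.8.3).

**Correlation of $v$ and $\theta$ given $v_0$.** By (2), the score of $\theta$ with respect to $v$ is the centred vector $(-\eta_j\theta_j^2/2)_j$. Its covariance is $Q\circ Q/2\preceq I/2$, where $Q\preceq I$ is the covariance of $(\sqrt{\eta_j}\theta_j)_j$. Hence
$$\|\nabla_v\mathbb E[f(\theta)\mid v]\|^2\le\tfrac12\mathrm{Var}(f(\theta)\mid v).$$
By the Poincaré inequality, the squared maximal correlation of $v$ and $\theta$ is at most $C/(2+C)$. Maximal correlation is symmetric, so every square-integrable $f(v)$ satisfies
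$$\mathbb E\,\mathrm{Var}(f\mid v_0)\le(1+C/2)\,\mathbb E\,\mathrm{Var}(f\mid\theta,v_0).\tag{5}$$

**The global parameter.** If $X=0$, then $v$ and $v_0$ are independent, so assume $X\ne0$. The function $\Psi(v_0)=\log\int e^{-V}dv$ is concave by Prékopa's theorem. Put
$$\chi=\partial_{v_0}\log|M|^{-1/2}=\tfrac12\mathrm{tr}(I-M^{-1}).\tag{6}$$
Then $\chi>0$ and $\partial_{v_0}\chi\ge-\chi$. Moreover,
$$\Psi'=\mathbb E[\chi\mid v_0],\qquad \Psi''=\mathrm{Var}(\chi\mid v_0)+\mathbb E[\partial_{v_0}\chi\mid v_0].$$
It follows that $\mathrm{Var}(\chi\mid v_0)\le\Psi'$ and $\Psi''\ge-\Psi'$. With $l=\log(\xi_+/\xi_-)$ and $b=\Psi'(\log\xi_+)$, we obtain $b\le\Psi'\le e^lb$ on the support.

Let $\phi$ vanish at the right endpoint. Cauchy–Schwarz and monotonicity of $\Psi$ give $\int\phi^2e^\Psi\le l^2\int\phi'^2e^\Psi$. Integration by parts gives $b\int\phi^2e^\Psi\le2\int|\phi\phi'|e^\Psi$. By (G), the posterior of $v_0$ therefore has Poincaré constant at most $C\min(l^2,4/b^2)\le 2Cl/b$.

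The derivative of $\mathbb E[f\mid v_0]$ is $\mathrm{Cov}(f,\chi\mid v_0)$, whose square is at most $e^lb\,\mathrm{Var}(f\mid v_0)$. Thus $\mathrm{Var}\,\mathbb E[f\mid v_0]\le C\,\mathbb E\,\mathrm{Var}(f\mid v_0)$. Together with (5), this gives $\mathrm{Var}f\le C\,\mathbb E\,\mathrm{Var}(f\mid Z)$.

The chains $(\eta_t)$ and $(Z_t)$ are reversible and positive. Their common spectral gap is one minus the squared maximal correlation of $\eta$ and $Z$ (Liu et al., 1994), so it is at least $1/C$.

**Initialization.** The vector $\eta_1$ follows the prior. The density of the prior of $\eta$ with respect to its posterior is at most $\max_\xi|M|^{1/2}$.

Fix $\epsilon\in(0,1)$. With prior probability at least $1-\epsilon/2$, we have $\min_j\eta_j\ge c(\epsilon/p)^2$. On this event $|M|\le(Cp^3/\epsilon^2)^k$, since $M-I$ has rank at most $k$. Therefore
$$\mathrm{TV}(\pi_t,\pi)\le\epsilon/2+2(1-1/C)^{t-1}(Cp^3/\epsilon^2)^{k/2}.$$
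This is at most $\epsilon$ once $t\ge C'k\log(2p/\epsilon)$. ∎

## Appendix B: Proof of Theorem 3.1

We choose constants in the order $r\ge20$, $\delta\le1/4$, $q$, $\rho\ge1$, $\varepsilon$, and then let $N\to\infty$. Put
$$a=\varepsilon^{1/4},\qquad \ell=\log(1/\varepsilon),\qquad \Lambda=4r\xi_+/\xi_-,\qquad \alpha=1/(2\Lambda).$$
We always take $\varepsilon$ small enough that $a^2\le\delta$.

A constant $C_r$ depends only on $r$. Constants $c,C$ may depend on $\nu,\pi_\xi,r,\delta,q,\rho$, but not on $\varepsilon$ or $N$. A constant $c_\varepsilon>0$ may also depend on $\varepsilon$. All $o(\cdot)$ terms are uniform over the states considered.

Besides Hoeffding's inequality and Gaussian concentration, we use three published facts.

- **(F1)** The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, all lie within $\sqrt{n_2}+w$ of $\sqrt{n_1}$ with probability at least $1-2e^{-w^2/2}$ (Davidson and Szarek, 2001).
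- **(F2)** If $z\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\Lambda\,\mathrm{Diag}(\Sigma_{jj})$, then $\mathbb E\prod_jf_j(z_j)\le\prod_j(\mathbb Ef_j(z_j)^\Lambda)^{1/\Lambda}$ for all $f_j\ge0$ (Chen et al., 2015, Theorem 1).
- **(F3)** Under a product measure on $N$ coordinates, the Hamming distance to a set of probability at least $1/2$ exceeds $wN$ with probability at most $2e^{-w^2N}$ (Talagrand, 1995).

### B.1 Initial technical results

Write $u_j$ for the rows of $U$, $\mathcal V$ for its range, and $A_0=UU^T-I$.

**Lemma B.1** (The design). *There is $q_0=q_0(r,\delta)>0$ such that, with probability tending to one:*

- **(D1)** $(r/2)I\preceq U^TU\preceq2rI$.
- **(D2)** $\|(A_0)_{JJ}\|\le\delta/2$ *whenever* $|J|\le q_0N$.
- **(D3)** $\|z\|\le C_r\|z_J\|$ *whenever* $z\in\mathcal V$ *and* $|J|\ge N/2$.
- **(D4)** *The matrix* $E=A_0\circ A_0-(\mathbf 1\mathbf 1^T-I)/d$ *has* $\|E\|=o(1)$.
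- **(D5)** $\max_{i,j}|(A_0)_{ij}|\le N^{-2/5}$, *and* $\sum_{i\ne j}(A_0\mathrm{Diag}(\zeta)A_0)_{ij}^4=o(N)$ *uniformly over* $\zeta\in[-1,1]^N$.

The first four properties are of known types. (D2) is a restricted isometry property. (D3) underlies stable phase retrieval (Bandeira et al., 2014; Voroninski and Xu, 2016). (D4) is an estimate of the kind in El Karoui (2010).

*Proof.* Write the $u_j$ as normalized Gaussian vectors, whose norms are uniformly $(1+o(1))\sqrt d$. Then (F1) gives (D1). Taking $w=\delta\sqrt d/16$ and a union bound over $J$ gives (D2) for small $q_0$.

For (D3), fix a unit vector $e$ and put $w=2^{-8}$. Each event $\sqrt d|u_j^Te|\le w$ has probability at most $w$. The probability that $N/4$ or more of them occur is at most $2^Nw^{N/4}=2^{-N}$. Otherwise $\|(Ue)_J\|\ge w\sqrt r/2$ for all $|J|\ge N/2$. Take a union bound over a $w/8$-net of size at most $2^{13d}$. By (D1), $\|(Ue)_J\|\ge w\sqrt r/4$ for every unit $e$.

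For (D4), distinct indices satisfy $\mathbb E[E_{ij}E_{ji'}\mid u_i,u_{i'}]=2E_{ii'}/(d(d+2))$. So each 4-cycle with distinct vertices contributes $O(d^{-6})$ to $\mathbb E\,\mathrm{tr}E^4$. The other $O(N^3)$ cycles contribute $O(d^{-4})$ each. Hence $\mathbb E\,\mathrm{tr}E^4\to0$.

The first part of (D5) follows from $\mathbb P(|u_j^Te|>w)\le2e^{-dw^2/2}$. By convexity, it suffices to prove the second for $\zeta\in\{\pm1\}^N$. Fix $\zeta$ and $h=\lceil\sqrt N\rceil$ disjoint pairs of indices, with union $J$. The entry at such a pair $(i,i')$ is within $2hN^{-4/5}$ of $u_i^T\Theta u_{i'}$, where $\Theta=\sum_{j\notin J}\zeta_ju_ju_j^T$.

Under (D1) we have $\|\Theta\|\le2r$. Given such a $\Theta$, the $h$ bilinear forms are independent. Each exceeds $N^{-1/8}$ in modulus with probability at most $2e^{-N^{3/4}/C_r}$. There are at most $2^NN^{2h}$ choices of $\zeta$ and pairs. So with probability tending to one, no $\zeta$ has $h$ disjoint pairs whose entries exceed $2N^{-1/8}$ in modulus.

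The large entries then lie in at most $2h$ rows and columns, each of norm at most $4r^2$. The sum of fourth powers is at most $C_r(\sqrt N+N^{3/4})$. ∎

Fix such a $U$, and put $A=S-I=(1-\varepsilon^2)A_0$. This matrix has zero diagonal, $\|A\|\le2r-1$, and columns $A_j$ with $\|A_j\|^2\le2r$. By (2), given $(\eta,\xi)$ the new vector $x$ is centred Gaussian with covariance
$$\Sigma_\xi=\big((\xi_+/\xi)S^{-1}+\mathrm{Diag}(\omega)\big)^{-1}.$$
Write $\Sigma=\Sigma(\omega)$ for the case $\xi=\xi_+$. Then
$$(\xi/\xi_+)\Sigma\preceq\Sigma_\xi\preceq\Sigma\preceq S.\tag{7}$$
Set $q=\frac14\min\{q_0^2,(\delta/8r)^4\}$ and $K=\mathrm{Diag}(\kappa)$. Call $\kappa$ *dilute* if its entries have mean at most $3q$.

**Lemma B.2** (The Gaussian update). *For dilute $\kappa$, the matrix $T=A(I+KA)^{-1}$ is symmetric and*
$$\Sigma=(I-K)+(I-K)T(I-K).\tag{8}$$
*For every $j$ and $\xi$,*
$$\|T\|\le C_r,\qquad \|K^{1/2}A_j\|\le\delta,\qquad \|T_j-A_j\|\le4r\delta,\qquad -2\delta^2\le T_{jj}\le0,$$
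$$\frac{\xi_-}{2\xi_+}(1-\kappa_j)\le(\Sigma_\xi)_{jj}\le1-\kappa_j,\qquad \Sigma_\xi\preceq\Lambda\,\mathrm{Diag}((\Sigma_\xi)_{jj}),$$
*where $T_j$ is the $j$th column of $T$.*

*Proof.* Suppose $\kappa$ has mean at most $4q$. At most $q_0N$ entries exceed $\sqrt{4q}$. Separating these and using (D2) gives
$$\|K^{1/2}AK^{1/2}\|\le\delta/2+4r(4q)^{1/4}\le\delta.$$
For dilute $\kappa$, this still applies after raising $\kappa_j$ to $1$. Since $A_{jj}=0$, it follows that $\|K^{1/2}A_j\|\le\delta$. The bounds on $T$, and $T\preceq A$, now follow from
$$T=A-AK^{1/2}(I+K^{1/2}AK^{1/2})^{-1}K^{1/2}A.$$
Next, $\Sigma=S(I+KA)^{-1}(I-K)$ and $S=(I+KA)+(I-K)A$, which give (8). Hence $\Sigma\preceq2r(I-K)$ and $(1-\kappa_j)/2\le\Sigma_{jj}\le1-\kappa_j$. The remaining claims follow from (7). ∎

For scalar $x\ne0$, let $\mu_x$ be the law of $\omega_j$ given $x_j=x$. By (1), its density is
$$\frac{h(\omega)e^{-\omega x^2/2}}{\mathcal Z(x)\,\omega},\qquad h(\omega)=\Big(\frac{\nu\rho\omega}{1+\nu\rho\omega}\Big)^s,$$
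where $\mathcal Z(x)$ is the normalizing constant. This law is stochastically decreasing in $|x|$. For fixed $x$, as $\rho\to\infty$ we have $\mathcal Z(x)\to\infty$ and $g(x)\to0$. We take $\rho$ large enough that $h(1/4)\ge1/2$.

**Lemma B.3** (The local update).

(a) *The function $H(w)=\mu_{\tilde x}(\kappa>w)-\mu_x(\kappa>w)$ has constant sign and integral $g(\tilde x)-g(x)$ on $(0,1)$. For an absolute constant $C_0$,*
$$\int_0^1(1-w)^{-1/2}|H(w)|\,dw\le C_0|g(\tilde x)-g(x)|.$$

(b) *We have $-g'(x)\ge c/(x\log^2(e/x))$ on $(0,1]$, and $-g'(x)\ge cx^{-3}$ on $[1,\infty)$.*

*Proof.* (a) The first claim follows from stochastic monotonicity. The derivative of $\mu_x(\omega>w)$ with respect to $x^2/2$ is $-G(w)$, where
$$G(w)=\mathbb P(\omega\le w)\big(\mathbb E\omega-\mathbb E[\omega\mid\omega\le w]\big)\ge0.$$
After changing variables from $\kappa$ to $\omega$, it suffices to show
$$\int_0^\infty(1+w)^{-3/2}G(w)\,dw\le C_0\int_0^\infty(1+w)^{-2}G(w)\,dw.$$
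On $(0,1]$ the two weights are comparable. The second factor of $G$ is decreasing, so for $w\ge1$ and $w'\in[1/2,1]$,
$$\frac{G(w)}{G(w')}\le1+\frac{\mathbb P(1/2<\omega\le w)}{\mathbb P(1/4\le\omega\le1/2)}\le1+3\log(2w).$$
The integral over $[1,\infty)$ on the left is thus at most an absolute multiple of $\inf_{[1/2,1]}G$, as required.

(b) We have $-g'(x)=\frac x2\mathbb E[(\kappa-\kappa')(\omega-\omega')]$, where primes denote an independent copy. The product is nonnegative.

For $x\le1$, we have $\mathcal Z(x)\le C\log(e/x)$. So the intervals $[1/2,1]$ and $[2x^{-2},3x^{-2}]$ each have mass at least $c/\log(e/x)$. Across them the product is at least $x^{-2}/6$.

For $x\ge1$, the variable $x^2\omega$ has density proportional to $w^{s-1}(1+\nu\rho w/x^2)^{-s}e^{-w/2}$. It gives mass at least $c$ to each of $[0,1]$ and $[2,3]$. Across them the product is at least $x^{-4}/8$. ∎

### B.2 Estimates for one chain

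Call $x\in\mathbb R^N$ *regular* if
$$\frac1N\sum_jg(x_j)\le q\qquad\text{and}\qquad\#\{j:|x_j|\le2a\}\le C_1(2a)^\alpha N.$$
The constant $C_1$ is fixed in the next proof.

**Lemma B.4** (Regularity persists). *For $\rho$ large enough, independently of $\varepsilon$, the chain started from the prior has $x_0,\dots,x_t$ all regular with probability at least $1-3(t+1)e^{-c_\varepsilon N}$.*

*Proof.* The constants $C_1,\dots,C_4$ below depend only on $\nu$, $\pi_\xi$ and $r$. Let $x'$ be the next state. For dilute $\kappa$ and any set $J$, (F2) and Lemma B.2 give
$$\mathbb E\Big[\prod_{j\in J}|x_j'|^{-\alpha}\,\Big|\,\eta,\xi\Big]\le\prod_{j\in J}C_2(1+\omega_j)^{\alpha/2}.$$
For scalar $|x|\le1$,
$$\int(1+\omega)^{\alpha/2}d\mu_x\le1+2^{\alpha/2}\Gamma(\alpha/2)|x|^{-\alpha}/\mathcal Z(1).$$
For $|x|>1$, the integral is at most its value at $x=1$. So for large $\rho$ and all $x$,
$$C_2\int(1+\omega)^{\alpha/2}d\mu_x\le C_3+\tfrac12|x|^{-\alpha}.$$

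Let $\mathcal E_t$ be the event that $\kappa$ is dilute at times $1,\dots,t$, and put
$$e_t(w)=\mathbb E\Big[\mathbf 1_{\mathcal E_t}\prod_j(1+w|x_{t,j}|^{-\alpha})\Big].$$
Expand the product and use the conditional independence of the $\omega_j$. This gives $e_t(w)\le e^{C_3wN}e_{t-1}(w/2)$. Under the prior, the $\theta_j$ are independent and $\mathbb E|\theta_j|^{-\alpha}<\infty$. Hence $e_t(w)\le e^{C_4wN}$ for all $t$.

Take $w=z^\alpha$, so that each coordinate with $|x_{t,j}|\le z$ contributes a factor of at least $2$. With $C_1=2(C_4+1)$, Markov's inequality gives
$$\mathbb P\big(\mathcal E_t,\ \#\{j:|x_{t,j}|\le z\}>C_1z^\alpha N\big)\le e^{-z^\alpha N}.$$
Use this with $z=2a$ and with $z=z_0$, where $C_1z_0^\alpha=q/2$. Take $\rho$ so large that $g(z_0)\le q/2$. On $\mathcal E_t$, the vector $x_t$ is then regular outside these two exceptional events.

If $x_t$ is regular, Hoeffding's inequality shows that the next $\kappa$ is dilute except with probability $e^{-8q^2N}$. A union bound over time completes the proof. ∎

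For a function $F$ on $\mathbb R^N$, let $\bar F(\omega)$ be its mean under $\mathcal N(0,\Sigma(\omega))$. Let $\langle F\rangle_x$ be the mean of $\bar F$ under $\bigotimes_j\mu_{x_j}$.

**Lemma B.5** (Concentration). *Fix $L_0,w>0$. There is $c'>0$ such that the following holds for large $N$. If $F$ is $(L_0/\sqrt N)$-Lipschitz and the current $x$ is regular, then the next state $x'$ satisfies*
$$\mathbb P(|F(x')-\langle F\rangle_x|>w)\le e^{-c'N}.$$

*Proof.* Since $\Sigma_\xi\preceq2rI$, Gaussian concentration controls $F(x')$ around its mean given $(\eta,\xi)$. To compare means, note that if $\Sigma'\preceq\Sigma''$, then adding independent Gaussian noise shows that the corresponding means of $F$ differ by at most
$$L_0\big(\mathrm{tr}(\Sigma''-\Sigma')/N\big)^{1/2}.\tag{9}$$

First we replace $\xi$ by $\xi_+$. With exponentially high probability $\kappa$ is dilute. The score (6) then satisfies
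$$\chi=\tfrac12\sum_{j\le p}\big(1-\eta_j\mathrm{Var}(\theta_j\mid\eta,\xi)\big)\ge\tfrac12\sum_{j\le N}(1-\kappa_j)\ge N/4,$$
by Lemma B.2 and because every summand is nonnegative. By (G), for each fixed $w'>0$ the event $\xi<(1-w')\xi_+$ has exponentially small probability. Outside it, (7) and (9) show that the conditional mean is within $L_0\sqrt{w'}$ of $\bar F(\omega)$.

Next suppose $\omega$ and $\omega'$ differ in at most $w'N$ coordinates. Compare both with their coordinatewise maximum. Each covariance difference is positive semidefinite, with rank at most $w'N$ and norm at most $2r$. So (9) gives $|\bar F(\omega)-\bar F(\omega')|\le2L_0\sqrt{2rw'}$. By (F3), $\bar F$ concentrates exponentially around a median. Its oscillation is bounded, so it also concentrates around its mean. ∎

### B.3 Estimates for two chains

Let $\psi$ be the odd function that equals $0$ on $[0,a]$, equals $1$ on $[2a,\infty)$, and is linear in between. It acts on vectors coordinatewise.

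**Lemma B.6** (A discrepancy is visible in the signs). *Let $r$ be a large enough absolute constant, and let $\delta$ be small enough given $r$. For large $N$, let $x,\tilde x$ be regular with $\mathcal D(x,\tilde x)\ge\varepsilon$. Then there is a symmetric matrix $W$ such that:*

- $\|W\|\le C_r/\varepsilon$, *and all but $o(N)$ rows of $W$ have norm at most $C_r$;*
- *the function $F_0(z)=\psi(z)^TW\psi(z)/N$ satisfies $|\langle F_0\rangle_{\tilde x}-\langle F_0\rangle_x|\ge\varepsilon$.*

*Proof.* Write $\mathcal D=\mathcal D(x,\tilde x)$, $\Delta_j=g(\tilde x_j)-g(x_j)$, $\zeta=\Delta/\mathcal D$ and $\Xi=\mathrm{Diag}(\zeta)$. Then $\|\zeta\|^2=N$ and $\|\zeta\|_\infty\le1/\varepsilon$. In this proof, $O(\cdot)$ hides absolute constants.

**Step 1: the matrix.** Let $\mathrm{off}(\cdot)$ set the diagonal to zero. Define
$$W=\mathrm{off}(A\Xi A)-\lambda A,$$
where $\lambda$ is chosen so that $\mathrm{tr}(WA)=0$. By (D1), $\|A\|_F^2\ge N$. So $|\lambda|\le C_r$, $\|W\|\le C_r/\varepsilon$ and $\|W\|_F\le C_r\sqrt N$.

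The $i$th row $W_i$ satisfies $\|W_i\|^2\le C_r(1+\sum_jA_{ij}^2\zeta_j^2)$. The sum is at most $r+|(E(\zeta\circ\zeta))_i|$. By (D4), it is at most $r+1$ for all but $o(N)$ indices. By (D5), $\sum_{i,j}W_{ij}^4=o(N)$.

For a lower bound on $\|W\|_F$, write
$$(1-\varepsilon^2)^{-2}W=\mathrm{off}(U\Theta U^T)-\Xi A_0-A_0\Xi,\qquad \Theta=U^T\Xi U-\lambda'I,$$
with $\lambda'=\lambda/(1-\varepsilon^2)$. Whatever the value of $\lambda'$,
$$\|\Theta\|_F^2\ge\|U^T\Xi U\|_F^2-(\mathbf 1^T\zeta)^2/d=\zeta^T\big((1-1/d)I+E\big)\zeta=(1-o(1))N.$$
By (D1), $\|U\Theta U^T\|_F\ge(r/2)\|\Theta\|_F$, while the diagonal of $U\Theta U^T$ has norm at most $\sqrt{2r}\|\Theta\|_F$. Also $\|\Xi A_0\|_F\le\sqrt{2rN}$. So for large $r$,
$$\|W\|_F\ge r\sqrt N/4.\tag{10}$$

**Step 2: linearizing the correlations.** Let $G$ be standard normal with density $\phi$, and put
$$b(\varsigma)=\mathbb E[G\psi(\varsigma G)]=2\int_1^2\phi(aw/\varsigma)\,dw,\qquad b_*=\sqrt{2/\pi}.$$
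Then $0<b\le b_*$, and both $b_*-b(\varsigma)$ and $\varsigma b'(\varsigma)$ are $O(\min(1,a^2/\varsigma^2))$. For scalars $\kappa\in[0,1)$ and $t\in[-1/8,0]$, define
$$f(\kappa,t)=b(\varsigma)\,\frac{1-\kappa}{\varsigma},\qquad \varsigma^2=(1-\kappa)\big(1+(1-\kappa)t\big).$$
Differentiation gives $\partial_2f=\frac12((1-\kappa)/\varsigma)^3(\varsigma b'(\varsigma)-b(\varsigma))$, and
$$0\le f\le1,\qquad \partial_1f=O\big((1-\kappa)^{-1/2}\big),\qquad |f-b_*|+|2\partial_2f+b_*|=O(\kappa+|t|+a^2).\tag{11}$$
For dilute $\kappa$, put $f_i=f(\kappa_i,T_{ii})$, $B=\mathrm{Diag}(f_i)$ and
$$\Phi(\kappa)=\sum_{i,j}W_{ij}f_if_jT_{ij}.$$

Let $z\sim\mathcal N(0,\Sigma)$ have correlation matrix $\varrho$. The function $\psi$ is odd and bounded by $1$. So the Hermite expansion and (8) give
$$|\mathbb E[\psi(z_i)\psi(z_j)]-f_if_jT_{ij}|\le|\varrho_{ij}|^3\qquad(i\ne j).$$
Lemma B.2 gives $\sum\varrho_{ij}^4\le\|\varrho\|_F^2\le\Lambda N$. Since $\sum W_{ij}^4=o(N)$, Hölder's inequality yields
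$$N\bar F_0(\omega)=\Phi(\kappa)+o(N).\tag{12}$$

**Step 3: derivatives of $\Phi$.** Since $\partial T/\partial\kappa_j=-T_jT_j^T$,
$$\partial_j\Phi=2\,\partial_1f_j\,(WBT)_{jj}+I_j,\qquad I_j=-(BT_j)^TW(BT_j)-2\sum_i\partial_2f_i\,T_{ij}^2\,(WBT)_{ii}.$$
For small $\delta$ we have $\|BT_j\|\le2\sqrt r$. Hence
$$|\partial_j\Phi-I_j|=O\big(\sqrt r\,(1-\kappa_j)^{-1/2}\|W_j\|\big).\tag{13}$$
By (11) and Lemma B.2, every dilute $\kappa$ and every $j$ satisfy
$$\|BT_j-b_*A_j\|\le C_r\delta,\qquad \sum_i\big|2\,\partial_2f_i\,T_{ij}^2+b_*A_{ij}^2\big|\le C_r\delta.\tag{14}$$

Now let $\kappa$ have mean at most $2q$. For each $j$, obtain $\kappa^j$ by changing its $j$th coordinate arbitrarily. Each $\kappa^j$ is dilute. We claim that
$$\Big(\sum_j\big|I_j(\kappa^j)+b_*^2A_j^TWA_j\big|^2\Big)^{1/2}\le\big(C_r\sqrt\delta+o(1)\big)\|W\|_F.\tag{15}$$
A superscript $j$ denotes evaluation at $\kappa^j$. The Sherman–Morrison formula gives $T^j=T-c_jT_jT_j^T$ with $|c_j|\le2$. So $T^j_j=c_j'T_j$ with $|c'_j|\le2$, and $f_i^j-f_i=O(T_{ij}^2)$ for $i\ne j$.

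*First term of $I_j$.* Let $Y$ have columns $Y_j=B^jT^j_j$. Then $Y=(BT+Y')\mathrm{Diag}(c_j')$, where $Y'$ has diagonal entries $O(1)$ and other entries $O(|T_{ij}|^3)$. The absolute row and column sums of $Y'$ are at most $C_r$, so $\|Y\|\le C_r$. By (14),
$$|Y_j^TWY_j-b_*^2A_j^TWA_j|\le C_r\delta\,\|W(Y_j+b_*A_j)\|.$$
The Euclidean norm of these errors over $j$ is at most $C_r\delta\|W(Y+b_*A)\|_F\le C_r\delta\|W\|_F$.

*Second term of $I_j$.* Put $w_i=(WA)_{ii}$, so that $|w_i|\le\sqrt{2r}\|W_i\|$. By (14), $|(WB^jT^j)_{ii}-b_*w_i|\le C_r\delta\|W_i\|$. The second term therefore differs from $b_*^2((A\circ A)w)_j$ by at most $\sum_iQ_{ij}\|W_i\|$, where
$$Q_{ij}=C_r\Big(\delta(T^j_{ij})^2+\big|2\,\partial_2f_i^j\,(T^j_{ij})^2+b_*A_{ij}^2\big|\Big).$$
The column sums of $Q$ are at most $C_r\delta$ by (14). Its row sums are at most $C_r$ because $|T^j_{ij}|\le2|T_{ij}|$. Hence $\|Q\|\le C_r\sqrt\delta$.

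Finally, $\mathbf 1^Tw=\mathrm{tr}(WA)=0$, so (D4) gives $\|(A\circ A)w\|=o(\|W\|_F)$. This proves (15).

**Step 4: interpolation.** For $\vartheta\in[0,1]$, let $\mathbb E_\vartheta$ denote expectation under $\bigotimes_j((1-\vartheta)\mu_{x_j}+\vartheta\mu_{\tilde x_j})$. Set $\Phi=0$ off the dilute set, so that $|\Phi|\le C_rN$. The event $\mathcal G$ that $\kappa$ has mean at most $2q$ fails with probability at most $e^{-2q^2N}$.

Let $H_j$ be the function of Lemma B.3(a) for the pair $(x_j,\tilde x_j)$. Let $\kappa^{j\to w}$ be $\kappa$ with its $j$th coordinate set to $w$. Differentiating the product measure and integrating by parts in coordinate $j$ gives
$$\frac{d}{d\vartheta}\mathbb E_\vartheta\Phi=\mathbb E_\vartheta\Big[\mathbf 1_{\mathcal G}\sum_j\int_0^1\partial_j\Phi(\kappa^{j\to w})H_j(w)\,dw\Big]+o(1).$$
Replace $\partial_j\Phi$ by $-b_*^2A_j^TWA_j$. Since $W$ has zero diagonal and $\mathrm{tr}(WA)=0$, the sum becomes
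$$-b_*^2\mathcal D\,\mathrm{tr}(WA\Xi A)=-b_*^2\mathcal D\|W\|_F^2.$$

This replacement has two errors. By Lemma B.3(a), the error from (13) is
$$O\Big(\sqrt r\sum_j|\Delta_j|\|W_j\|\Big)=O\big(\sqrt r\,\mathcal D\sqrt N\,\|W\|_F\big).$$
The other is at most $\sum_j|\Delta_j|\sup_w|I_j(\kappa^{j\to w})+b_*^2A_j^TWA_j|$. The $\kappa^j$ in (15) are arbitrary, so this is at most $\mathcal D\sqrt N\|W\|_F$ for small $\delta$ and large $N$.

Integrate over $\vartheta$ and use (10) and (12). For large $r$,
$$N\,|\langle F_0\rangle_{\tilde x}-\langle F_0\rangle_x|\ge\mathcal D\sqrt N\|W\|_F\big(r/8-O(\sqrt r)\big)-o(N)\ge2\mathcal DN-o(N)\ge\varepsilon N.$$
This proves the lemma. ∎

Define
$$F_1(z)=\frac{\mathrm{dist}(z,\mathcal V)}{\sqrt N},\qquad F_2(z)=\frac{\|(|z|-\ell)_+\|}{\sqrt N}.$$

**Lemma B.7** (Close states have nearly equal signs). *Let $z,\tilde z$ be regular, and suppose both satisfy $F_1\le2\varepsilon$ and $F_2\le\varepsilon$. If $\mathcal D(z,\tilde z)<\varepsilon$, then*
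$$\min_\pm\|\psi(z)\pm\psi(\tilde z)\|_1\le C\ell^6\varepsilon^{1+\alpha/8}N.$$

*Proof.* Lemma B.3(b) gives $|g'|\ge c\ell^{-3}$ on $(0,\ell]$. Truncating magnitudes at $\ell$ and using the bound on $F_2$, we get
$$\||z|-|\tilde z|\|\le C\ell^3\varepsilon\sqrt N.$$
After replacing $\tilde z$ by $-\tilde z$ if necessary, the signs of $z$ and $\tilde z$ agree on at least half of the coordinates. Applying (D3) to the projection of $z-\tilde z$ on $\mathcal V$, and using the bound on $F_1$, gives
$$\|z-\tilde z\|\le C\ell^3\varepsilon\sqrt N.$$

For each $j$,
$$|\psi(z_j)-\psi(\tilde z_j)|\le\big|\psi(|z_j|)-\psi(|\tilde z_j|)\big|+2\cdot\mathbf 1\{|z_j-\tilde z_j|\ge2a\}.$$
The indicator terms sum to at most $C\ell^6\varepsilon^2N/a^2=C\ell^6\varepsilon^{3/2}N$.

Lemma B.3(b) gives $\psi'\le C\ell^2|g'|$ on $[a,2a]$. So the first term is at most $C\ell^2|g(z_j)-g(\tilde z_j)|$. By regularity, it is nonzero for at most $Ca^\alpha N$ indices. By Cauchy–Schwarz, these terms sum to at most $C\ell^2a^{\alpha/2}\varepsilon N=C\ell^2\varepsilon^{1+\alpha/8}N$. ∎

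### B.4 The barrier

*Proof of Theorem 3.1.* Condition on $\mathcal F_t$. Suppose the current vectors $x,\tilde x$ are regular and $\mathcal D(x,\tilde x)\ge\varepsilon$. Take $W$ from Lemma B.6, and put
$$F_3(z)=\frac1N\sum_i\big(|(W\psi(z))_i|-\ell\big)_+.$$
The functions $F_0,\dots,F_3$ are $(L_0/\sqrt N)$-Lipschitz, with $L_0$ depending only on $r$ and $\varepsilon$.

We bound their means from either state. Since $\Sigma\preceq S$, equation (4) gives $\langle F_1\rangle\le\varepsilon$, and also $\langle F_2\rangle\le Ce^{-\ell^2/4}\le\varepsilon/2$ for small $\varepsilon$. For dilute $\kappa$, (F2) and the symmetry of $\psi$ give
$$\mathbb E\exp\big(w(W\psi(z))_i\big)\le\exp(\Lambda w^2\|W_i\|^2/2)\qquad(w\in\mathbb R).$$
The $o(N)$ exceptional rows and the non-dilute $\kappa$ contribute $o(1)$ to $\langle F_3\rangle$. So $\langle F_3\rangle\le Ce^{-c\ell^2}+o(1)\le\varepsilon/32$ for small $\varepsilon$.

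Apply Lemma B.5 to each chain separately. This uses only the two conditional marginal laws, so it is valid for any co-adapted coupling. With conditional probability at least $1-8e^{-c_\varepsilon N}$, both next vectors $z,\tilde z$ satisfy $F_1\le2\varepsilon$, $F_2\le\varepsilon$ and $F_3\le\varepsilon/16$, and
$$|F_0(z)-F_0(\tilde z)|\ge\varepsilon/2.\tag{16}$$

On this event, suppose that $z,\tilde z$ are regular and $\mathcal D(z,\tilde z)<\varepsilon$. For either choice of sign,
$$N\big(F_0(z)-F_0(\tilde z)\big)=(\psi(z)\pm\psi(\tilde z))^TW(\psi(z)\mp\psi(\tilde z)).$$
Lemma B.7 then gives
$$|F_0(z)-F_0(\tilde z)|\le\frac{2\ell}N\min_\pm\|\psi(z)\pm\psi(\tilde z)\|_1+2F_3(z)+2F_3(\tilde z)\le C\ell^7\varepsilon^{1+\alpha/8}+\frac\varepsilon4.$$
Neither $C$ nor $\alpha$ depends on $\varepsilon$, so this contradicts (16) for small $\varepsilon$. Thus, from a regular pair with $\mathcal D\ge\varepsilon$, the probability of moving to a regular pair with $\mathcal D<\varepsilon$ is at most $8e^{-c_\varepsilon N}$.

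Initially, the coordinates of $\tilde x_0$ are independent, identically distributed and independent of $x_L$. Also $\mathrm{Var}\,g(\tilde x_{0,1})$ is positive and does not depend on $\varepsilon$. Take $2\varepsilon^2$ below this variance. Hoeffding's inequality gives $\mathbb P(\mathcal D(x_L,\tilde x_0)<\varepsilon)\le e^{-c_\varepsilon N}$.

Meeting forces $\mathcal D=0$. Lemma B.4 for each chain and a union bound therefore give, for every $t\ge L$,
$$\mathbb P(\tau\le t)\le15(t+1)e^{-c_\varepsilon N}.$$
For $t<L$ the probability is zero. Since $N\ge k/3$ for large $k$, the theorem follows. ∎

## Appendix C: Remaining proofs

*Proof of Proposition 3.2.* Let $m<\tilde m$. Rescaling $\eta_j$ shows that the normalizing integral of (1) at $\tilde m$ is at least $(m/\tilde m)^s$ times that at $m$. The two laws therefore have overlap at least $(m/\tilde m)^s$. Consequently,
$$1-\mathrm{TV}(\mathcal P(Z,\cdot),\mathcal P(\tilde Z,\cdot))\ge\exp\Big(-s\sum_j|\log m_j-\log\tilde m_j|\Big).$$

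The conditional density bound in Appendix A gives $\mathbb E_\pi|\log\eta_j|\le C$. By (2), $\mathrm{Var}(\theta_j\mid\eta,\xi)$ lies between $(R^2/\xi_-+\eta_j)^{-1}$ and $\eta_j^{-1}$. So $\mathbb E_\pi|\log m_j|\le C$.

Let $\mathcal G=\{\sum_j|\log m_j|\le C'p\}$. For large $C'$, Proposition 2.1 gives $\pi_t(\mathcal G^c)\le e^{-5}/8$ for all $t\ge t_0$, where $t_0=O(k\log2p)$. Any two states in $\mathcal G$ have one-step overlap at least $w=e^{-2sC'p}\le1/2$.

Run the chains independently, except as follows during the $\lceil2/w\rceil$ steps after $t_0$. When both are in $\mathcal G$, with probability $w$ draw a common state from the normalized overlap, and call this a success. Otherwise draw independently from the residual laws. After a success, move the chains together.

The sub-probability kernel of an unsuccessful step is at most $(1-w)^{-1}\mathcal P\otimes\mathcal P$. So throughout these steps, the law of the pair on the event of no success is at most $e^5\pi_t\otimes\pi_t$.

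Suppose the probability of no success exceeded $1/2$. Then each step would produce the first success with probability at least $w(1/2-1/4)$. These probabilities sum to at least $1/2$, a contradiction. Hence $\mathbb P(\tau\le t_0+\lceil2/w\rceil)\ge1/2$. ∎

*Proof of Corollary 3.3.* The right side of (3) is at least $\mathbb P(\tau>t+L)$, which gives part 1.

For the other parts, take $t=\lfloor e^{ck}\rfloor-1\ge e^{ck}/2$. In part 2, Theorem 3.1 gives $A_*\lambda^t\ge1/2$.

In part 3, run the given coupling for $t$ steps, and then couple the next step maximally. The result is co-adapted. It fails to meet by time $t+1$ with probability at most $(A_*\lambda^t)^{1/2}$, so $A_*\lambda^t\ge1/4$.

In both cases, $t(1-\lambda)\le t\log(1/\lambda)\le\log(4A_*)$. ∎
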